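# Exploiting Both Policy and Value Regularities: The Minimax Sample Complexity of Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification-based reinforcement learning is meant to benefit from a simple optimal policy and a regular value function at the same time. Its existing guarantees charge the full price of estimating the value function, so they show no gain from the policy. We determine the gain. Given a policy space that contains an optimal policy, a function space that contains the optimal action-value function, and a batch of transitions with one-step coverage, we find the minimax sample complexity for every metric entropy profile and every action-gap exponent. The bounds match up to logarithms and polynomial factors in the horizon and the coverage constant. For finite spaces, the cost $\ln|\mathcal F|/\varepsilon^2$ of value-based learning drops to $\ln|\Pi|/\varepsilon^2+\ln|\mathcal F|/\varepsilon$. For $\alpha$-smooth value functions in dimension $d$ and a fixed policy space, the exponent $2+d/\alpha$ drops to $\max\{2,d/\alpha\}$. The algorithm needs no closure property of either space, no knowledge of the behaviour policy, and no model of density ratios.

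## I. Introduction

We study how to learn a near-optimal policy for a discounted Markov Decision Process (MDP) from a batch of transitions. When the state space is large, some regularity of the problem must be used. The optimal action-value function may belong to a space $\mathcal F$ of limited complexity, or the optimal policy may belong to a small space $\Pi$. Often both hold, and the policy is by far the simpler object.

Farahmand, Precup, Barreto and Ghavamzadeh [1] proposed Classification-based Approximate Policy Iteration (CAPI) to use both regularities, building on [2], [3]. Their bound adds a classification error, a greedy policy error, and a term $\|\hat Q-Q\|^{1+\zeta}$, where $\zeta$ measures the action-gap regularity. The last term alone is already the order of the guarantee for acting greedily on an estimate of $Q^*$ [4]. The analysis therefore leaves its motivating question open: *how much can be gained from having both regularities?*

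The main contribution of this paper is an answer to this question. Write $D_\Pi$ for the logarithm of the size of $\Pi$, and $D_{\mathcal F}(u)$ for the metric entropy of $\mathcal F$ at scale $u$. The number of samples that is necessary and sufficient for a performance loss of order $\delta^{1+\zeta}$ is, up to the factors mentioned in the abstract,

$$
\frac1{\delta^{2+\zeta}}\Big[\min\{D_\Pi,D_{\mathcal F}(\delta)\}+\sup_{\delta\le u\le\sqrt\delta}u^2D_{\mathcal F}(u)\Big]. \tag{1}
$$

Without a policy space the bracket is of order $D_{\mathcal F}(\delta)$. Without a value space it is infinite. Table I gives the resulting rates in two standard cases.

**Table I. Minimax performance loss from $n$ transitions.**

| Value space | Value regularity only | Both regularities |
|---|---|---|
| Finite, with $D_\Pi\le D_{\mathcal F}$ | $(D_{\mathcal F}/n)^{\frac{1+\zeta}{2+\zeta}}$ | $(D_\Pi/n)^{\frac{1+\zeta}{2+\zeta}}+D_{\mathcal F}/n$ |
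| Entropy $u^{-s}$, with $\Pi$ fixed | $n^{-\frac{1+\zeta}{\zeta+2+s}}$ | $n^{-\frac{1+\zeta}{\zeta+\max\{2,s\}}}$ |

In the first row, $\Pi$ is paid for at the rate of noisy classification, and $\mathcal F$ only at the rate of noise-free learning. In the second row, a value space with $s\le2$ does not affect the exponent at all.

The algorithm compares policies two at a time, starting from the states where they disagree. In place of rollouts, it passes nonnegative weights from one fold of the data to the next. The weights are chosen to cancel the error of a rough estimate of $Q^*$, following the residual balancing idea from causal inference [5], [6]. Because the weights are nonnegative, only $Q^*$ has to be represented, and the greedy policy error of [1] is replaced by an ordinary approximation error.

## II. Background and Notation

### A. Markov Decision Processes

An MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $\mathcal P$, random rewards in $[0,1]$, and a discount factor $\gamma\in[0,1)$. Let $\mathcal Z=\mathcal X\times\mathcal A$ and $H=1/(1-\gamma)$. The functions $V^\pi,V^*,Q^*$ have their usual meaning, and $\pi^*$ is an optimal policy. For a measure $\tau$ we write $\tau(f)=\int f\,d\tau$.

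The data are $n\ge3$ i.i.d. transitions $(Z,R,X')$, where $Z=(X,A)$ has an unknown law $\mu$ with state marginal $\nu$. For an initial distribution $\rho$, define

$$
\mathrm{Loss}(\pi;\rho)=\rho(V^*-V^\pi),\qquad L(\pi)=\int\big[V^*(x)-Q^*(x,\pi(x))\big]\,d\nu(x).
$$

**Assumption A1 (Coverage).** There is a known $C\ge1$ such that, for every $\pi:\mathcal X\to\mathcal A$, the law of $(X,\pi(X))$ is at most $C\mu$ whenever $X$ is drawn from $\rho$, from $\nu$, or from $\mathcal P(\cdot|z)$ for some $z$.

This is the one-step, or pushforward, coverage condition of [7], [8]. It is stronger than the concentrability condition of [1]. Some strengthening is necessary, since $Q^*\in\mathcal F$ and ordinary concentrability do not permit sample-efficient batch learning [9].

Under A1, the law of the state is at most $C\nu$ at every time. The performance difference identity then gives

$$
\mathrm{Loss}(\pi;\rho)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[V^*(X_t)-Q^*(X_t,\pi(X_t))\big]\le CH\,L(\pi). \tag{2}
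$$

### B. Regularities of the Problem

The action-gap function is $\mathbf g(x)=\min_{a\ne\pi^*(x)}[V^*(x)-Q^*(x,a)]$.

**Assumption A2 (Action-Gap).** There are $c_g>0$ and $\zeta\ge0$ with $\nu(\mathbf g\le t)\le c_gt^\zeta$ for all $t>0$.

Every MDP satisfies A2 with $\zeta=0$. Unlike the condition in [1], it concerns only $Q^*$, and it counts ties as small gaps.

Let $\Pi$ be a finite set of deterministic policies and put $D_\Pi=\max\{1,\ln|\Pi|\}$. Section IV-B treats infinite policy spaces. Let $\mathcal F$ be a set of functions from $\mathcal Z$ to $[0,H]$. We write $D_{\mathcal F}(u)$ for the logarithm of the smallest size of a supremum-norm $u$-cover of $\mathcal F$ by functions with that range.

**Definition 1 (Joint Complexity).** For $\delta\in(0,1)$, let

$$
\Gamma(\delta)=D_\Pi+\sup_{\delta\le u\le\sqrt\delta}u^2D_{\mathcal F}(u).
$$

The notation $a\lesssim b$ means $a\le(2CH\ln n)^c\,b$ for a universal constant $c$.

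## III. Balanced Policy Classification

Let $T=\lceil2H\ln n\rceil$ and $m=\lfloor n/(2T+2)\rfloor$. The algorithm, which we call Balanced Policy Classification (BPC), calls one subroutine twice. Each call has its own $T+1$ folds of $m$ samples. The samples in fold $t\in\{0,\dots,T\}$ are written $(Z_{t,i},R_{t,i},X'_{t,i})$.

### A. Balanced Evaluation

The subroutine takes three inputs.

- A baseline $h:\mathcal Z\to[0,H]$.
- A finite list $\mathcal Q$ of *queries*. A query consists of a policy $\pi$ and a start rule, which either discards a point of $\mathcal Z$ or maps it to a point of $\mathcal Z$. The image $\bar\tau_1$ of $\mu$ under this rule must satisfy $\bar\tau_1\le C\mu$. Its mass is denoted by $p$.
- A finite list of bounded *test functions* $\phi$. Each comes with numbers $q_\phi\ge\mu(\phi\ne0)$ and $c_\phi\ge0$, where $\sum_\phi e^{-c_\phi}\le1$.

Put $\kappa=\ln(22nT|\mathcal Q|)/m$ and $\kappa_\phi=\kappa+c_\phi/m$. For each query, let $\tau_1$ be the image of the empirical distribution of fold $0$ under the start rule, and let $\hat p$ be its mass. Define

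$$
M=4\hat p+7C\kappa,\qquad M_t=\Big(1-\frac1{2H}\Big)^{t-1}M,
$$

$$
\mathrm{tol}(\phi)=\|\phi\|_\infty\Big(\sqrt{\min\{M,q_\phi\}\,\kappa_\phi}+\kappa_\phi\Big).
$$

For $t=1,\dots,T$, choose a measure $w_t$ with weights $w_{t,i}$ on the points $Z_{t,i}$ by solving the linear program

$$
\text{minimize }\ \max_\phi\frac{|w_t(\phi)-\tau_t(\phi)|}{\mathrm{tol}(\phi)}\quad\text{subject to}\quad0\le w_{t,i}\le\frac{5C}m,\quad\sum_iw_{t,i}\le M_t, \tag{3}
$$

with $0/0=0$. Then let $\tau_{t+1}$ put weight $\gamma w_{t,i}$ on $(X'_{t,i},\pi(X'_{t,i}))$. The answer to the query is

$$
\hat J=\tau_1(h)+\sum_{t=1}^T\sum_{i=1}^mw_{t,i}\big[R_{t,i}+\gamma h(X'_{t,i},\pi(X'_{t,i}))-h(Z_{t,i})\big]. \tag{4}
$$

Program (3) does not see the rewards or next states of fold $t$. Their noise therefore averages out in (4) at a rate that depends on the number of queries, and not on the number of tests.

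### B. The Algorithm

Fix $\delta\in(0,1)$. Let $u_j=2^{-j}\sqrt\delta$ for $j=0,\dots,J$, where $\delta\le u_J<2\delta$. Let $\mathcal F_j$ be a smallest $u_j$-cover of $\mathcal F$. For $f,f'\in\mathcal F_0$ and $\lambda\in\{u_0,2u_0,4u_0,\dots\}$ with $\lambda<H$, define the *level set*

$$
S(f,f',\lambda)=\{z:\lambda<f(z)-f'(z)\le2\lambda\}.
$$

**Algorithm BPC$(\Pi,\mathcal F,\delta)$**

1. *Rough value estimate.* Call the subroutine with $h=0$ and the tests $\phi\in\mathcal F_0$, taking $q_\phi=1$ and $c_\phi=\ln|\mathcal F_0|$. There is one query for each level set $S$ and each $f\in\mathcal F_0$. It keeps the points of $S$, discards the others, and follows the greedy policy of $f$.

   Write $\kappa_1,\tau_S,M_S$ for the resulting $\kappa,\tau_1,M$. Let $\hat J_S$ be the largest answer among the queries for $S$. Set
   $$
   \hat f\in\arg\min_{f\in\mathcal F_0}\ \max_S\ \frac{|\tau_S(f)-\hat J_S|}{u_0M_S+\sqrt{M_S\kappa_1}}.
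   $$

2. *Comparison.* Call the subroutine with $h=\hat f$. There is one query for each ordered pair $(\pi,\pi')\in\Pi^2$. It maps $(x,a)$ to $(x,\pi(x))$ if $\pi(x)\ne\pi'(x)$, discards the point otherwise, and follows $\pi$. Denote its answer by $\hat J(\pi,\pi')$. The tests form $J+1$ groups.
   - Group $0$ contains, for all $f,f'\in\mathcal F_0$, the function $(f-f')\mathbb I\{|f-f'|\le u_0\}$ with $q_\phi=1$. It also contains $(f-f')\mathbb I_S$ for each $S=S(f,f',\lambda)$, with $q_\phi=M_S$.
   - Group $j\ge1$ contains all $f-f'$ with $f\in\mathcal F_j$, $f'\in\mathcal F_{j-1}$ and $\|f-f'\|_\infty\le3u_j$, with $q_\phi=1$.

   A test in a group of size $N$ has $c_\phi=\ln((J+1)N)$.

3. *Selection.* With $\hat G(\pi,\pi')=\hat J(\pi,\pi')-\hat J(\pi',\pi)$, return
   $$
   \hat\pi\in\arg\min_{\pi'\in\Pi}\ \max_{\pi\in\Pi}\ \hat G(\pi,\pi').
   $$

If $m=0$, we set $\hat G=0$. The statistic $\hat G$ takes the place of a difference of two action-gap-weighted classification losses in CAPI. The running time is polynomial in $n$, $|\Pi|$ and the sizes of the covers, so our claims concern samples rather than computation.

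## IV. Theoretical Analysis

We first bound the error of the comparisons, then derive the performance loss, and finally give matching lower bounds.

### A. Policy Comparison Error

**Theorem 1.** *Suppose that A1 holds and that $\|f-Q^*\|_\infty\le\delta$ for some $f\in\mathcal F$. There is a universal $c$ such that, with $K=(2CH\ln n)^c$ and probability at least $1-1/n$, all $\pi,\pi'\in\Pi$ satisfy*

$$
\hat G(\pi,\pi')\ge L(\pi')-L(\pi)-K\Big[L(\pi)+\delta\,\nu(\pi\ne\pi')+\frac{\Gamma(\delta)}{n\delta}\Big].
$$

The proof is in Appendix B. The guarantee is informative when $\pi$ is nearly optimal, which is all that the selection step needs. Two poor policies need not be ranked correctly, and nothing is assumed about their value functions.

### B. Performance Loss of BPC

**Theorem 2.** *Under the conditions of Theorem 1, there is a universal $c$ such that, with $K=(2CH\ln n)^c$ and probability at least $1-1/n$,*

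$$
\mathrm{Loss}(\hat\pi;\rho)\le K\Big[\min_{\pi\in\Pi}L(\pi)+\delta\,\nu(\mathbf g\le K\delta)+\frac{\Gamma(\delta)}{n\delta}\Big].
$$

*In particular, if $\pi^*\in\Pi$, A2 holds and $n\ge\Gamma(\delta)/\delta^{2+\zeta}$, then the loss is at most $K(1+c_gK^\zeta)\,\delta^{1+\zeta}$.*

The proof is in Appendix B. We discuss the three terms in turn.

The first is the policy approximation error. It vanishes as soon as $\pi^*\in\Pi$. The corresponding term in [1] vanishes only if $\Pi$ contains a greedy policy for the value function of each of its members.

The second is the cost of leaving gaps of order $\delta$ unresolved.

The third is the estimation error, in which the entropy at scale $u$ is multiplied by $u^2\le\delta$. Details of $Q^*$ larger than $\sqrt\delta$ are learned approximately in Step 1, and details smaller than $\delta$ are ignored. Those in between are never learned. Step 2 cancels their effect, together with the remaining error of Step 1.

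If $Q^*\in\mathcal F$ and $D_\Pi>D_{\mathcal F}(\delta)\ge1$, one can replace $\Pi$ by the greedy policies of a $\delta$-cover of $\mathcal F$. One of them has $L\le2\delta\,\nu(\mathbf g\le2\delta)$. This gives the upper bound in (1). Table I follows because $\Gamma(\delta)\le D_\Pi+\delta\ln|\mathcal F|$ for finite spaces, and $\Gamma(\delta)=O(D_\Pi+\delta^{2-s})$ for entropy $u^{-s}$.

With two actions, a policy space of VC-dimension $v$ can be handled as well. Set aside half of the data and keep one policy for each labelling of those states. At most $(n+1)^v$ policies remain. With probability $1-1/n$, the representative of any fixed policy differs from it on a set of $\nu$-measure $O(v\ln n/n)$ [10]. Theorem 2 thus holds with $v$ in place of $D_\Pi$ and probability at least $1-3/n$.

### C. Lower Bounds

The lower bounds apply to all algorithms that return a stationary policy. The policy may be randomized and need not lie in $\Pi$.

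**Theorem 3.** *Let $\zeta\ge0$, $\delta\in(0,1/4]$ and $v\ge1$, and let $D:(0,\infty)\to[6,\infty)$ be nonincreasing. Suppose that*

$$
n\le\frac1{16\,\delta^{2+\zeta}}\Big[\min\{v,D(\delta)\}+\sup_{\delta\le u\le\sqrt\delta}u^2D(u)\Big].
$$

*Then there are spaces with $D_\Pi\le v$ and $D_{\mathcal F}\le D$, and a family of two-action problems, with the following properties. Each problem has $\pi^*\in\Pi$ and $Q^*\in\mathcal F$, and satisfies A1 with $C=6$ and A2 with $c_g=1$. For every algorithm, some problem in the family has*

$$
\mathbb E\,\mathrm{Loss}(\hat\pi;\rho)\ge\frac H4\Big(\frac\delta2\Big)^{1+\zeta}.
$$

*If $\zeta=0$, the same holds with an extra factor $\gamma/2$ even when $\mu$ is known and the logged actions are uniform.*

Theorems 2 and 3 establish (1). Taking $v=1$ and $D$ large shows that policy regularity alone is of no use with a batch of transitions, even if there are only two candidate policies.

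Theorem 3 chooses the worst value space of a given entropy. The next result shows that the exponent is also sharp for ordinary smoothness. Let $\mathcal X=[0,1]^d$ and $|\mathcal A|=2$. Let $\mathcal F_\alpha$ contain the functions $f:\mathcal Z\to[0,H]$ for which each $f(\cdot,a)-H/2$ has $\alpha$-Hölder norm at most a fixed $B>0$.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $C\ge8$, and let $\Pi$ consist of the two constant policies. Over the problems that satisfy A1, $Q^*\in\mathcal F_\alpha$ and $\pi^*\in\Pi$, the minimax expected loss is*

$$
n^{-\min\{1/2,\ \alpha/d\}+o(1)},
$$

*whether or not $\mu$ is known. The upper bound holds for every fixed finite $\Pi$.*

Without a policy space, no rate faster than $n^{-\alpha/(2\alpha+d)}$ is possible, already in classification [11]. Theorems 3 and 4 are proved in Appendix C.

## V. Comparison with Other Work

The closest work is CAPI [1], from which we take the question and the action-gap-weighted loss. It allows weaker coverage than we do, but it requires an accurate value estimate for every iterate and approximate closure of $\Pi$ under greedy improvement. Policy regularity alone is known to be insufficient for polynomial sample complexity even with fresh rollouts from a covering distribution [12], [13].

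Among value-based methods, Chen and Jiang [14] obtain sample complexity of order $\ln|\mathcal F|/\varepsilon^2$ under Bellman completeness. Xie and Jiang [8] showed that $Q^*\in\mathcal F$ and one-step coverage suffice, with order $\ln|\mathcal F|/\varepsilon^4$. Their pairwise comparisons, and the minimum distance estimates of Devroye and Lugosi [15], are the precedents for Step 1. Faster rates under gap conditions appear in [4], [16]. The value-only exponent in the second row of Table I is that of Audibert and Tsybakov [17]. None of these bounds improves when a small policy space is supplied.

Doubly robust methods can make the error of the value estimate a second-order term, in both one-step [18] and sequential problems [19], [20]. They need a good estimate of a propensity or density ratio, which is a further regularity assumption. Here those ratios are only bounded.

Residual balancing avoids estimating such ratios when the target is one linear functional of a regression function [5], [6]. For sparse linear models, a parametric term plus a term of order complexity$/n$ is known to be unavoidable in inference [21]. Balancing weights have also been used for one-step policy learning [22] and for off-policy evaluation in MDPs [23], [24]. We add a sequential construction that needs only $Q^*$, its localization in both the policy and the value space, and the matching characterization (1). The second family in the proof of Theorem 3 perturbs the propensity and the regression function together, in the manner of Robins et al. [25].

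## VI. Conclusion and Future Work

Policy and value regularities together can give strictly faster learning than either one alone, and (1) gives the size of the gain.

We have not optimized the powers of $C$ and $H$. It is open whether (1) holds under ordinary concentrability when $\mathcal F$ is Bellman complete. For $\zeta>0$ our lower bound uses an unknown behaviour policy, so a known one may allow faster rates. An implementation through classification and regression oracles would make the method practical.

## Appendix A: Concentration Inequalities

**Lemma 5 (Bernstein's inequality [26, Theorem 2.10]).** *Let $\xi_1,\dots,\xi_m$ be independent, with $|\xi_i|\le b$ and $\sum_i\mathbb E\xi_i^2\le v$. For $z>0$, each of $\pm\sum_i(\xi_i-\mathbb E\xi_i)$ exceeds $\sqrt{2vz}+bz/3$ with probability at most $e^{-z}$.*

We also use the standard inequalities $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$.

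## Appendix B: Proof of the Main Result

We first analyze the subroutine and then apply the result to each of its two calls.

**Lemma 6 (Balancing Lemma).** *Suppose that A1 holds, that the inputs of the subroutine are independent of its folds, and that $16CH^2\kappa\le1$. With probability at least $1-1/(2n)$, the following hold for every query.*

*(i) $p\le M\lesssim p+\kappa$ and $|\tau_1(Q^*)-\bar\tau_1(Q^*)|\lesssim\sqrt{M\kappa}$.*

*(ii) Suppose that $Q^*-h=\psi+\sum_k\pm\phi_k$, where the $\phi_k$ are tests. Put*

$$
\mathrm{err}=\sqrt{M\kappa}+M\|\psi\|_\infty+\sum_k\mathrm{tol}(\phi_k).
$$

*Then $\hat J-\tau_1(Q^*)\lesssim\mathrm{err}$ and $\tau_1(Q^*)-\hat J\lesssim\mathrm{err}+M\,L(\pi)$.*

*Proof.* Fix a query, and note that $\kappa\le M\le5$. We apply Lemma 5 with $z=m\kappa_\phi$ to sums that involve a test $\phi$, and with $z=m\kappa$ otherwise.

**The start.** Lemma 5 gives

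$$
|\hat p-p|\le\sqrt{2p\kappa}+\kappa/3\le p/2+4\kappa/3.
$$

Hence $p\le2\hat p+3\kappa\le M\lesssim p+\kappa$. It also gives $|\tau_1(Q^*)-\bar\tau_1(Q^*)|\lesssim\sqrt{p\kappa}+\kappa$. This proves (i).

**Ideal weights are feasible.** For $t\ge2$, condition on folds $0,\dots,t-2$ and on the points $Z_{t-1,i}$. These determine $w_{t-1}$. Let $\bar\tau_t$ be the conditional expectation of $\tau_t$. Its mass is at most $\gamma M_{t-1}$, and A1 gives $\bar\tau_t\le CM_{t-1}\mu$.

For every $t\ge1$, fold $t$ is independent of $\bar\tau_t$. Define

$$
w^\circ_{t,i}=\frac1m\,\frac{d\bar\tau_t}{d\mu}(Z_{t,i})\in[0,5C/m].
$$

By Lemma 5,

$$
\sum_iw^\circ_{1,i}\le p+\sqrt{2Cp\kappa}+C\kappa/3\le2p+C\kappa\le M_1,
$$

and for $t\ge2$,

$$
\sum_iw^\circ_{t,i}\le M_{t-1}\big(\gamma+\sqrt{2C\kappa}+C\kappa/3\big)\le M_{t-1}\Big(\gamma+\frac1{2H}\Big)=M_t.
$$

So $w_t^\circ$ is feasible for (3).

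**Balance.** Under the respective conditioning, each of $\tau_t(\phi)$ and $w_t^\circ(\phi)$ is a sum of independent terms with total mean $\bar\tau_t(\phi)$. The terms are bounded by $5C\|\phi\|_\infty/m$. Their second moments sum to at most $(5C/m)\,\bar\tau_t(\phi^2)$. Moreover,

$$
\bar\tau_t(\phi^2)\le\|\phi\|_\infty^2\min\{M,5Cq_\phi\},
$$

where for $t=1$ we use $p\le M$. Lemma 5 yields $|w_t^\circ(\phi)-\tau_t(\phi)|\lesssim\mathrm{tol}(\phi)$ for all tests. Since $w_t$ solves (3),

$$
|w_t(\phi)-\tau_t(\phi)|\lesssim\mathrm{tol}(\phi)\quad\text{for all tests }\phi. \tag{5}
$$

**Noise.** Let $\xi_{t,i}=R_{t,i}+\gamma Q^*(X'_{t,i},\pi(X'_{t,i}))-Q^*(Z_{t,i})$. Condition on the earlier folds and on the points $Z_{t,i}$. Then $w_t$ is fixed, and the $\xi_{t,i}$ are independent and bounded by $H$. By the Bellman equation and A1, their means are

$$
-\gamma\int\big[V^*(x)-Q^*(x,\pi(x))\big]\,\mathcal P(dx|Z_{t,i})\in[-CL(\pi),\,0].
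$$

The weights are nonnegative, so the mean of $\sum_iw_{t,i}\xi_{t,i}$ lies in $[-CML(\pi),0]$. Since $\sum_iw_{t,i}^2\le5CM/m$, the deviation from this mean is $\lesssim\sqrt{M\kappa}$.

**Conclusion.** With $\Delta=Q^*-h$, rearranging (4) gives

$$
\hat J-\tau_1(Q^*)=\sum_{t=1}^T\sum_iw_{t,i}\xi_{t,i}+\sum_{t=1}^T\big[w_t(\Delta)-\tau_t(\Delta)\big]-\tau_{T+1}(\Delta).
$$

The first sum was just bounded. The second is $\lesssim\mathrm{err}$ in absolute value, by (5) and because $w_t$ and $\tau_t$ have mass at most $M$. The last term has absolute value at most $HM(1-\frac1{2H})^T\le HM/n\lesssim\sqrt{M\kappa}$. This proves (ii).

Because $\sum_\phi e^{-c_\phi}\le1$, the failure probabilities for one query sum to at most $(4+7T)e^{-m\kappa}\le1/(2n|\mathcal Q|)$. A union bound finishes the proof. ∎

Now fix $f^\circ\in\mathcal F$ with $\|f^\circ-Q^*\|_\infty\le\delta$, and fix $f_j\in\mathcal F_j$ with $\|f_j-f^\circ\|_\infty\le u_j$. The next lemma says that $\hat f$ differs from $f_0$ by much more than $\sqrt\delta$ only on small sets.

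**Lemma 7.** *Suppose that $16CH^2\kappa_1\le1$. On the event of Lemma 6 for the first call, every level set has $\mu(S)\le M_S$. Moreover, if $S=S(f_0,\hat f,\lambda)$ or $S=S(\hat f,f_0,\lambda)$, then*

$$
\lambda\lesssim\sqrt\delta+\sqrt{\kappa_1/M_S}. \tag{6}
$$

*Proof.* The first claim is Lemma 6(i). Put $e_S=u_0M_S+\sqrt{M_S\kappa_1}$. Write $Q^*=f_0+\psi$, where $\|\psi\|_\infty\le2u_0$. Since $\kappa_\phi\le2\kappa_1$ in this call, $\mathrm{err}\lesssim e_S$.

By Lemma 6(ii), no answer for $S$ exceeds $\tau_S(Q^*)$ by more than a quantity $\lesssim e_S$. The greedy policy of $f_0$ has $L\le4u_0$, so its answer falls short of $\tau_S(Q^*)$ by at most a quantity $\lesssim e_S$. Hence $|\hat J_S-\tau_S(f_0)|\lesssim e_S$ for all $S$. By its definition, $\hat f$ satisfies the same bound. Therefore $|\tau_S(f_0-\hat f)|\lesssim e_S$ for all $S$.

For the two sets in the statement, $|\tau_S(f_0-\hat f)|\ge\lambda\hat p$. Since $\lambda<H$ and $\kappa_1\le e_S$,

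$$
\lambda M_S=4\lambda\hat p+7C\lambda\kappa_1\lesssim e_S.
$$

Dividing by $M_S$ gives (6). ∎

*Proof of Theorem 1.* Let $\omega=\Gamma(\delta)/(n\delta)$. We always have $|\hat G|\lesssim1$ and $L\le H$, so the theorem is trivial if $1\lesssim\omega$. We may thus assume $m\ge1$ and $\delta\ge1/n$. Then $J$ and the number of levels $\lambda$ are $\lesssim1$. Writing $\kappa_2$ for the value of $\kappa$ in the second call,

$$
\kappa_1\lesssim\frac{1+D_{\mathcal F}(\sqrt\delta)}n\le\omega,\qquad\kappa_2\lesssim\frac{D_\Pi}n\le\delta\omega.
$$

For the same reason we may assume $16CH^2\max\{\kappa_1,\kappa_2\}\le1$.

Condition on the folds of the first call and on its good event. By Lemma 7, the numbers $q_\phi$ of the second call are valid, so Lemma 6 applies to that call. Decompose

$$
Q^*-\hat f=(Q^*-f_J)+\sum_{j=1}^J(f_j-f_{j-1})+(f_0-\hat f).
$$

The first term is $\psi$, and its norm is at most $3\delta$. Each $f_j-f_{j-1}$ is a test in group $j$. The last term is a signed sum of tests in group $0$: one on $\{|f_0-\hat f|\le u_0\}$ and two for each level $\lambda$.

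Every test in group $j\ge0$ has

$$
\kappa_\phi\lesssim\frac{D_\Pi+D_{\mathcal F}(u_j)}n\le\frac{\delta\omega}{u_j^2}.
$$

If such a test also has $\|\phi\|_\infty\le3u_j$, then, because $u_j\ge\delta$,

$$
\mathrm{tol}(\phi)\lesssim\sqrt{M\delta\omega}+\delta\omega/u_j\le\sqrt{M\delta\omega}+\omega.
$$

This covers all tests in the decomposition except those on level sets. For those, $\|\phi\|_\infty\le2\lambda$, $\kappa_\phi\lesssim\omega$ and $q_\phi=M_S$. By (6),

$$
\lambda\sqrt{\min\{M,M_S\}}\lesssim\sqrt{M\delta}+\sqrt{\kappa_1},
$$

so again $\mathrm{tol}(\phi)\lesssim\sqrt{M\delta\omega}+\omega$.

The decomposition uses $\lesssim1$ tests. Using $2\sqrt{M\delta\omega}\le M\delta+\omega$ and Lemma 6(i), we obtain

$$
\mathrm{err}\lesssim M\delta+\omega\lesssim p\,\delta+\omega,\qquad p=\nu(\pi\ne\pi').
$$

Apply the lower estimate of Lemma 6(ii) to the query $(\pi,\pi')$ and the upper estimate to $(\pi',\pi)$. Replace $\tau_1$ by $\bar\tau_1$ using Lemma 6(i). The two values of $\bar\tau_1(Q^*)$ differ by

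$$
\int\big[Q^*(x,\pi(x))-Q^*(x,\pi'(x))\big]\,d\nu(x)=L(\pi')-L(\pi).
$$

This gives the stated inequality. Each call fails with probability at most $1/(2n)$. ∎

*Proof of Theorem 2.* Let $K$ be as in Theorem 1, and let $\pi^\circ$ minimize $L$ over $\Pi$. Wherever two policies disagree, one of them loses at least $\mathbf g(x)$. Hence

$$
\nu(\pi\ne\pi^\circ)\le\nu(\mathbf g\le2K\delta)+\frac{L(\pi)+L(\pi^\circ)}{2K\delta}.
$$

Theorem 1 now gives $\hat G(\pi^\circ,\pi)\ge L(\pi)/2-\Theta$ for all $\pi\in\Pi$, where

$$
\Theta=(K+2)L(\pi^\circ)+K\delta\,\nu(\mathbf g\le2K\delta)+K\omega.
$$

Since $\hat G$ is antisymmetric and $L\ge0$, we have $\max_\pi\hat G(\pi,\pi^\circ)\le\Theta$. By the choice of $\hat\pi$,

$$
L(\hat\pi)/2-\Theta\le\hat G(\pi^\circ,\hat\pi)\le\max_\pi\hat G(\pi,\hat\pi)\le\Theta.
$$

Thus $L(\hat\pi)\le4\Theta$. Apply (2) and enlarge $c$. ∎

## Appendix C: Proofs of the Lower Bounds

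In all constructions, $\mathcal A=\{\pm1\}$ and $\rho=\nu$.

*Proof of Theorem 3.* Let $p=(\delta/2)^\zeta$. By the hypothesis, either $n\le\min\{v,D(\delta)\}/(8p\delta^2)$, or

$$
n\le\frac{u^2D(u)}{4p\delta^2}\quad\text{for some }u\in[\delta,\sqrt\delta]. \tag{7}
$$

The first two families below share the following structure.

- The next state is drawn from $\nu$, independently of everything else. Hence $\mathrm{Loss}=H\cdot L$.
- One state has mass $1-p$, uniform logged actions, and reward $(1+a)/2$.
- The other states have total mass $p$ and reward $(1+Y)/2$ with $Y\in\{\pm1\}$. Their action-gap will be $\delta/2$, so A2 holds with $c_g=1$.

Within each family, $Q^*$ is the mean reward plus a common constant. We take $\Pi$ and $\mathcal F$ to be the optimal policies and optimal action-value functions of the family.

**The policy term.** Suppose that the first alternative holds. Use $k=\lfloor\min\{v,D(\delta)\}/\ln2\rfloor$ states of mass $p/k$ each, with uniform logged actions. For $\sigma\in\{\pm1\}^k$, let $\mathbb E[Y|x,a]=\sigma_xa\delta/2$.

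Both spaces have $2^k$ elements, and $\mathcal F$ lies within $\delta$ of one function. So $D_\Pi\le v$ and $D_{\mathcal F}\le D$. Two data laws that differ in one sign have KL divergence at most $np\delta^2/k\le1/2$. Under uniform $\sigma$, the action at each of the $k$ states is therefore wrong with probability at least $1/4$. Thus $\mathbb EL\ge p\delta/8$, as required.

**The value term.** Suppose that (7) holds. Let $N=\lfloor e^{D(u)}/2\rfloor$ and $\theta=\delta/(2u)\le1/2$. Spread the mass $p$ uniformly over $\{\pm1\}^N$. For $j\le N$ and $\sigma\in\{\pm1\}$, define a problem by

$$
\mu(a|x)=\frac{1-\sigma a\theta x_j}2,\qquad\mathbb E[Y|x,a]=ux_j+\sigma a\theta u.
$$

The optimal action on the cube is $\sigma$, and the gap is $\theta u=\delta/2$. So $|\Pi|=2$, and A1 holds with $C=4$. The space $\mathcal F$ has $2N$ elements, all within $u$ of one function. Hence $D_{\mathcal F}\le D$.

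Let $P_0$ be the law of one sample when $A$ and $Y$ are independent fair signs on the cube. There, the likelihood ratio of problem $(j,\sigma)$ with respect to $P_0$ is

$$
(1-\sigma a\theta x_j)\big(1+y(ux_j+\sigma a\theta u)\big)=1+x_j\big[yu(1-\theta^2)-\sigma a\theta\big].
$$

Off the cube it is $1$. The deviations from $1$ have mean zero and are orthogonal for different $j$. Since $u^2\le\delta$, each has second moment at most $p(u^2+\theta^2)\le2p\delta^2/u^2$.

Let $P_\sigma$ be the law of the data when $j$ is uniform. By orthogonality and (7),

$$
\chi^2(P_\sigma\|P_0^{\otimes n})\le\frac{(1+2p\delta^2/u^2)^n}N\le4e^{-D(u)/2}\le\frac14. \tag{8}
$$

Hence $\mathrm{TV}(P_+,P_-)\le1/2$. Under uniform $(j,\sigma)$, the action chosen at a uniform point of the cube is wrong with probability at least $1/4$. Again $\mathbb EL\ge p\delta/8$.

**Known sampling distribution.** Let $\zeta=0$, so that $p=1$. The first family already has a known $\mu$ with uniform actions. Replace the second as follows.

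Put mass $1/2$ on a state $o$, spread mass $1/2$ uniformly over the cube, and log uniform actions. At $o$ the reward is $0$, and action $a$ leads to the cube with density $1+\sigma a\theta x'_j$ relative to the uniform law. On the cube, $\mathbb E[Y|x,a]=ux_j$ and the next state is $o$.

The constant policy $\sigma$ is optimal, with gap $\gamma\delta/2$ at $o$. Assumption A1 holds with $C=6$, and the complexity bounds are unchanged. Relative to the law with $\theta=u=0$, the likelihood ratio is $1+\sigma a\theta x'_j$ at $o$ and $1+yux_j$ on the cube. These deviations are again orthogonal across $j$, so (8) holds. The process is at $o$ with probability $1/2$ at each time. The expected loss is therefore at least $\gamma H\delta/16$. ∎

*Proof of Theorem 4.* The entropy of $\mathcal F_\alpha$ is $O(u^{-d/\alpha})$ [27, Theorem 2.7.1]. Theorem 2 with $\delta=n^{-\min\{1/2,\alpha/d\}}$ gives the upper bound, since the failure event adds at most $H/n$.

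The lower bound of order $n^{-1/2}$ follows from the first family above with $k=p=1$ and $\delta$ of order $n^{-1/2}$, using the same reward law at every state. It remains to prove a lower bound of order $n^{-(1+1/\ell)\alpha/d}$ for each fixed integer $\ell\ge1$.

**Construction.** Let $k=\lceil8n^{1+1/\ell}\rceil$. On a regular grid in $[0,1]^d$ with spacing of order $k^{-1/d}$, choose a point $o$ and $k2^{\ell+1}$ *ordinary* points. Label the ordinary points $(i,e)$, with *site* $i\le k$ and $e\in\{\pm1\}^{\{0,\dots,\ell\}}$. Let $\nu$ put mass $1/2$ on $o$ and spread the rest uniformly over the ordinary points. Logged actions are uniform.

Draw independent fair signs $\sigma$ and $\eta_{i,j}$, and put $s_j(i,e)=e_j\eta_{i,j}$. Let $b=c'k^{-\alpha/d}$, where $c'>0$ is small and does not depend on $n$.

- At $o$ the reward is $1/2$. Action $a$ leads to a uniform ordinary point $x'$ with $s_0(x')=\sigma a$.
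- At an ordinary point $x$ the reward is $1/2+bs_\ell(x)$. An index $j\in\{0,\dots,\ell-1\}$ is drawn uniformly. The next state is a uniform ordinary point $x'$ with $s_{j+1}(x')=s_j(x)$.

From an ordinary point, $\mathbb Es_{j+1}(X')=s_j(x)/\ell$ and $\mathbb Es_0(X')=0$. With $\beta=\gamma/\ell$, the Bellman equation is therefore solved by

$$
Q^*(x,a)=\frac H2+b\sum_{j=0}^\ell\beta^{\ell-j}s_j(x),\qquad Q^*(o,a)=\frac H2+\sigma a\gamma\beta^\ell b.
$$

Extend $Q^*-H/2$ to $[0,1]^d$ using smooth nonnegative bumps with disjoint supports around the chosen points. For small $c'$, the extended $Q^*$ lies in $\mathcal F_\alpha$. At all other states, give the reward $Q^*(x,a)-\gamma H/2\in[0,1]$ and move to a uniform ordinary point. The extension is then the optimal action-value function, the constant policy $\sigma$ is optimal, and A1 holds with $C=8$.

**Indistinguishability.** Reveal to the learner the index $j$ used in each transition. Form a graph with a root, which carries the sign $\sigma$, and vertices $(i,j)$, which carry the signs $\eta_{i,j}$. A transition from $o$ to site $i'$ joins the root to $(i',0)$. A transition from site $i$ to site $i'$ with index $j$ joins $(i,j)$ to $(i',j+1)$.

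The sites and indices are uniform, so the graph is independent of the signs. Given the graph, the likelihood depends on the signs only through their products along edges and through the signs $\eta_{i,\ell}$. Suppose that the component of the root contains no vertex $(i,\ell)$. Flipping every sign in that component then preserves the likelihood, so $\sigma$ is uniform given the data.

If the component does contain such a vertex, there are $\ell+1$ distinct samples in which each consecutive pair shares a site. This has probability at most $n^{\ell+1}(4/k)^\ell\le1/2$.

The action at $o$ is therefore wrong with probability at least $1/4$. The expected loss is at least $\gamma\beta^\ell b/4$, which is of order $n^{-(1+1/\ell)\alpha/d}$. ∎
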